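# The Square-Summability Threshold for Particle Gibbs with Ancestor Sampling

Claude

*Autonomous unpublished manuscript*

**Abstract.** Particle Gibbs with ancestor sampling (PGAS) is meant to sample long latent trajectories with few particles, even in non-Markovian models. We determine how much memory it tolerates in the worst case. Suppose that altering the latent history at lags $s$ and beyond changes the one-step density by a factor of at most $1+\varepsilon_s$, where $1\ge\varepsilon_1\ge\varepsilon_2\ge\cdots$, and let $V_T=\sum_{s\le T}\varepsilon_s^2$. For every such profile we construct a time-homogeneous binary model on which PGAS with $N$ particles needs $\Omega(N^{-3}e^{c\min\{V_T,T/N\}})$ iterations. The bound holds for all proposals and intermediate targets that do not depend on the reference trajectory, and also for backward simulation and Metropolized ancestor updates. Conversely, for the bootstrap sampler with bounded likelihood ratios and data drawn from the model, $O(T^3e^{4V_T})$ iterations on average decorrelate the stationary chain, for any $N\ge2$. In this setting, on the state space $[0,1]$, the worst-case mean update rate over all horizons tends to one as $N\to\infty$ if $\sum_s\varepsilon_s^2<\infty$, and is zero for every $N$ otherwise. For $\varepsilon_s=s^{-\alpha}$ and fixed $N$, the worst-case decorrelation time is polynomial exactly when $\alpha\ge1/2$. For arbitrary data this threshold moves to $\alpha=1$.

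## 1 Introduction

Particle Markov chain Monte Carlo [1] uses sequential Monte Carlo (SMC) to build Markov kernels on entire trajectories $x_{1:T}$. The basic particle Gibbs (PG) kernel suffers from path degeneracy, and its guarantees require a number of particles $N$ proportional to $T$ [4, 5]. Backward simulation (PGBS) [3] and ancestor sampling (PGAS) [2] were introduced to remove this requirement. For strongly mixing Markov models they do. Improving on [6], Karjalainen, Lee, Singh and Vihola [7] proved that a fixed, sufficiently large $N$ gives mixing time $O(\log T)$, and that this order is optimal.

The main motivation of Lindsten, Jordan and Schön [2], however, was non-Markovian models, which [6, 7] do not cover. Their Theorem 3 gives uniform ergodicity, with a constant that is exponentially small in $T$ for fixed $N$. Their Proposition 2 considers memory that decays exponentially, and they ask for rates with an explicit dependence on $N$. Ancestor sampling is known to fail for degenerate transitions [8], and conditional SMC is known to fail in high dimension [9]. Neither obstruction says what happens when the state is small, the transitions are close to uniform, and only the memory is long.

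In this paper we show that the worst case is governed by the sum $V_T$ of the squared memory coefficients. We construct binary models, with all transition probabilities in $[11/24,13/24]$, on which the logarithm of the mixing time of PGAS has order $\min\{V_T,T/N\}$ whenever this exceeds a large multiple of $\log T$. For $T/V_T\ll N\ll T/\log T$, the bound in [2, Theorem 3] is attained to first order in the exponent. These models can be simulated exactly in one forward pass, yet no choice of reference-independent proposals or intermediate targets removes the lower bound. We also prove upper bounds for the bootstrap sampler, under bounded likelihood ratios, which show that the dependence on $V_T$ is of the right order when the data come from the model.

Several ideas come from elsewhere. Square summability is a known stability condition for chains with infinite memory [11, 12]. Random-looking processes in which each coordinate is determined by its distant past and future go back to Ornstein and Weiss [13]; see also [14]. Our binary example uses a Gilbert–Varshamov argument, and our second-moment identity is of the type used in [15]. The upper bounds use a Rényi divergence estimate [16], Arimoto's converse argument [17], the projection view of Gibbs sampling [18], canonical paths [19] and weak Poincaré inequalities [20].

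Sections 2 and 3 describe the samplers. The lower bound is proved in Section 4 and the upper bounds in Section 5. Section 6 derives the thresholds, and Section 7 discusses what remains open.

## 2 Sequential Monte Carlo

Let $\pi$ be a probability density on $\mathsf X^T$, where $\mathsf X$ is a standard Borel space. We write $\pi(x_{1:t})$ and $\pi(z\mid x_{1:t})$ for its marginals and conditionals. An SMC sampler is specified by intermediate targets $\gamma_t(x_{1:t})$, with $\gamma_0=1$ and $\gamma_T\propto\pi$, and by proposals $q_t(x_t\mid x_{1:t-1})$. All densities are strictly positive. The weight function is

$$w_t(x_{1:t})=\frac{\gamma_t(x_{1:t})}{\gamma_{t-1}(x_{1:t-1})\,q_t(x_t\mid x_{1:t-1})}.$$

Particle $i$ at time $t$ has path $x^i_{1:t}$, weight $w_t^i$ and normalized weight $W_t^i$. At time $t$, each of the $N$ particles independently picks a parent $a$ with probability $W^a_{t-1}$ and extends the parent's path by a draw from $q_t$. At time $0$ there is a single empty path. Let $\xi_t$ collect all states and parent indices up to time $t$. Let $\psi_t$ be its density and $\mathbb E_\psi$ the corresponding expectation.

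Put $\widehat Z_t=\prod_{s\le t}\big(N^{-1}\sum_lw_s^l\big)$ and define the *masses*

$$M_t^i=\widehat Z_tW_t^i\frac{\pi(x^i_{1:t})}{\gamma_t(x^i_{1:t})}=\widehat Z_{t-1}\frac{w_t^i\,\pi(x^i_{1:t})}{N\gamma_t(x^i_{1:t})}.$$

The empty path has mass one. By the second expression, the pairs $(M_t^i,x^i_{1:t})$ are conditionally i.i.d. given $\xi_{t-1}$. Substituting the definition of $w_t$ gives, for $h\ge0$,

$$\mathbb E_\psi\big[M_t^ih(x^i_{1:t})\mid\xi_{t-1}\big]=\frac1N\sum_aM^a_{t-1}\int h(x^a_{1:t-1},x)\,\pi(x\mid x^a_{1:t-1})\,dx.\tag{1}$$

The right-hand side involves neither $q_t$ nor $\gamma_t$. Taking $h=1$ shows that $\mathbb E_\psi\sum_iM_t^i=1$.

## 3 The PGAS kernel

### 3.1 Extension and selection

A *state at stage $t$* is a triple $(\xi_t,b,z)$, consisting of a particle system, a marked index $b$ and a tail $z\in\mathsf X^{T-t}$. Its *current trajectory* is $(x^b_{1:t},z)$. At stage $0$ the tail is the reference trajectory $x'_{1:T}$.

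**Procedure 1 (PGAS).** For $t=1,\dots,T$:

1. *Extension.* Draw a label $n_t$ uniformly. Give particle $n_t$ the marked particle as its parent, and move the first entry of $z$ into $x_t^{n_t}$. Draw the other $N-1$ particles as in SMC. Set $b=n_t$.
2. *Selection.* Redraw $b$ from $\rho_t(i)\propto w_t^i\,\gamma_T(x^i_{1:t},z)/\gamma_t(x^i_{1:t})$.

Return the current trajectory $x^\star_{1:T}$.

This is Algorithm 2 of [2] with random labels, which do not affect the law of the output. The selection at stage $t<T$ is the ancestor sampling step for time $t+1$.

**Definition 1.** A sampler is *admissible* if it is obtained from Procedure 1 by any of the following choices.

- The $\gamma_t$ and $q_t$ are arbitrary. They may depend on $\pi$ and $T$, but not on the reference trajectory.
- Each selection moves $b$ by any Markov kernel, depending on $(\xi_t,z)$, that leaves $\rho_t$ invariant.
- The selections may be made backward. All $T$ extensions are then performed first. For $t=T,\dots,1$, the selection at stage $t$ is followed by a *retraction*, which prepends $x_t^b$ to $z$, marks its parent and discards generation $t$.

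This class contains PG, PGAS, PGBS, the forced move of [2, Section 6.2], and the uncoupled Metropolized backward step of [10].

### 3.2 Stationary distribution

The following is a stagewise form of the extended target of [1, 2].

**Lemma 1.** *Run an admissible sampler from $x'_{1:T}\sim\pi$. Every state at stage $t\ge1$ has density*

$$\phi_t(\xi_t,i,z)=\psi_t(\xi_t)\,M_t^i\,\pi(z\mid x^i_{1:t}).$$

*Under $\phi_t$, the mark has conditional law $\rho_t$ given $(\xi_t,z)$.*

*Proof.* The second claim follows by inspection, and it shows that selections preserve $\phi_t$. Let $x$ be the current trajectory. At stage $t-1$ the density is $\psi_{t-1}\widehat Z_{t-1}W^b_{t-1}\pi(x)/\gamma_{t-1}(x_{1:t-1})$, which reads $\pi(x)$ when $t=1$. An extension multiplies it by

$$\frac{\psi_t}{\psi_{t-1}}\cdot\frac{1}{N\,W^b_{t-1}\,q_t(x_t\mid x_{1:t-1})},$$

and the product is $\phi_t$. A retraction undoes an extension, so it maps $\phi_t$ to $\phi_{t-1}$. ∎

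### 3.3 Measures of mixing

Let $P$ be the kernel of the sampler. The *update rate*, which is the diagnostic used in [2, Figure 1], is

$$U_s=\mathbb P(x_s^\star\ne x'_s),\qquad x'_{1:T}\sim\pi.$$

The *decorrelation time* $\tau$ is the least $n$ such that $\operatorname{Var}_\pi(P^nF)\le1/16$ for all measurable $F:\mathsf X^T\to[0,1]$. The *mixing time* $t_{\rm mix}$ is the least $n$ such that $\sup_x\|P^n(x,\cdot)-\pi\|_{\rm TV}\le1/4$. Clearly $\tau\le t_{\rm mix}$.

Suppose that some event depending only on $x_1$ has probability in $[11/24,13/24]$, and let $F$ be its indicator. Its stationary lag-$n$ autocovariance is at least $143/576-nU_1/2$. At $n=\tau$ it is at most $1/8$, by Cauchy–Schwarz. Hence

$$\tau\ge\frac1{5U_1}.\tag{2}$$

## 4 Lower bounds for non-Markovian models

### 4.1 Models with decaying memory

Consider the latent variable model

$$x_t\sim f_t(\cdot\mid x_{1:t-1}),\qquad y_t\sim g_t(\cdot\mid x_{1:t}),$$

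with target $\pi(x_{1:T})=p(x_{1:T}\mid y_{1:T})$. A model has *no observations* if the observation space is a single point and $g_t\equiv1$. The *bootstrap* sampler uses $q_t=f_t$ and $\gamma_t=p(x_{1:t},y_{1:t})$, so that $w_t=g_t$.

Write $h_t(x_{1:t},y_t)=f_t(x_t\mid x_{1:t-1})g_t(y_t\mid x_{1:t})$. A *memory profile* is a nonincreasing sequence $\varepsilon_s\ge0$.

**(A1)** For all $t,s\ge1$, $u,v\in\mathsf X^t$, $z\in\mathsf X^s$ and $y$, we have $h_{t+s}((u,z),y)\le(1+\varepsilon_s)\,h_{t+s}((v,z),y)$.

This is a uniform version of the hypothesis of [2, Proposition 2], where $\varepsilon_s$ decays exponentially. Put

$$V_m=\sum_{s\le m}\varepsilon_s^2,\qquad S_m=\sum_{s\le m}\varepsilon_s.$$

Monotonicity gives $V_k\ge(k/m)V_m$ for $k\le m$.

**Theorem 1.** *Let $\varepsilon$ be a profile with $\varepsilon_1\le1$, and let $\mathsf X$ be $\{-1,1\}$ or $[0,1]$. There is a time-homogeneous model on $\mathsf X$, with no observations, which satisfies (A1) and has transition densities in $[11/12,13/12]$ with respect to the uniform law, such that the following holds. For every $T$, every $s\le T$ and every admissible sampler with $N\ge2$ particles,*

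$$U_s\le11N^3\exp\Big(-c\min\Big\{V_{T-s},\frac{T-s}N\Big\}\Big),\qquad\tau\ge\frac1{55N^3}\exp\Big(c\min\Big\{V_{T-1},\frac{T-1}N\Big\}\Big),$$

*where $c=1/40000$.*

A profile with $\varepsilon_1>1$ can be replaced by $\min\{\varepsilon_s,1\}$. The theorem is proved at the end of this section.

### 4.2 The effect of path degeneracy

A selection can switch to another history only if that history has survived resampling and is compatible with the tail. The next lemma bounds both effects, for an arbitrary target. For $u,v\in\mathsf X^t$, let

$$B_t(u,v)=\int\sqrt{\pi(z\mid u)\,\pi(z\mid v)}\,dz\le1,$$

with $B_T=1$. For $r\le t$, let

$$\beta_{r,t}=\sup_{u\in\mathsf X^{r-1}}\mathbb E\big[\mathbf 1\{X_r\ne\tilde X_r\}\,B_t(X_{1:t},\tilde X_{1:t})\big],$$

where $X$ and $\tilde X$ are independent draws from $\pi$ conditioned on the prefix $u$.

**Lemma 2.** *Run an admissible sampler from $\pi$. Let $E_{r,t}$ be the event that the selection at stage $t$ changes the current trajectory, and that the earliest changed coordinate is $r$. Then*

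$$\mathbb P(E_{r,t})\le N\big[(1-1/N)^{t-r+1}\beta_{r,t}\big]^{1/2}.\tag{3}$$

*If all masses at positive times equal $1/N$, then $\mathbb P(E_{r,t})\le N(1-1/N)^{t-r+1}\beta_{r,t}$.*

*Proof.* Let $G(u,v)=B_t(u,v)$ if $u$ and $v$ first differ at coordinate $r$, and let $G(u,v)=0$ otherwise. For a function $H\ge0$ of two paths of length $k$, put

$$\Gamma_k(H)=\sum_{i,j}M_k^iM_k^jH(x^i_{1:k},x^j_{1:k}).$$

If a kernel $K$ leaves $\rho_t$ invariant, then

$$\rho_t(i)K(i,j)\le\min\{\rho_t(i),\rho_t(j)\}\le\sqrt{\rho_t(i)\rho_t(j)}.$$

Insert this bound into Lemma 1 and integrate over the tail. Then apply Cauchy–Schwarz and $G^2\le G$:

$$\mathbb P(E_{r,t})\le\mathbb E_\psi\sum_{i,j}\sqrt{M_t^iM_t^j}\;G(x^i_{1:t},x^j_{1:t})\le N\,\mathbb E_\psi\sqrt{\Gamma_t(G)}.\tag{4}$$

Define $QH(u,v)=\iint H((u,a),(v,a'))\,\pi(a\mid u)\pi(a'\mid v)\,da\,da'$. If $H$ vanishes on the diagonal, only the $N(N-1)$ pairs $i\ne j$ contribute to $\Gamma_k(H)$. Conditional independence and (1) therefore give

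$$\mathbb E_\psi[\Gamma_k(H)\mid\xi_{k-1}]=(1-1/N)\,\Gamma_{k-1}(QH).$$

The function $Q^{t-k}G$ vanishes on the diagonal for every $k\ge r$, so this identity applies for $k=t,\dots,r$. Moreover, $Q^{t-r+1}G\le\beta_{r,t}$. Thus

$$\mathbb E_\psi[\Gamma_t(G)\mid\xi_{r-1}]\le(1-1/N)^{t-r+1}\beta_{r,t}\Big(\sum_aM^a_{r-1}\Big)^2.$$

Conditional Jensen and $\mathbb E_\psi\sum_aM_{r-1}^a=1$ now give (3). If all masses equal $1/N$, the middle term of (4) equals $N\mathbb E_\psi\Gamma_t(G)$, which gives the last claim. ∎

The square root in (4) is what makes the bound uniform over proposals. It reduces a second moment of the masses, which may be huge, to a first moment, which is one.

### 4.3 Parity models

We need a model in which any change to the past disturbs the future at the largest rate that (A1) allows. To each state $x$ we attach signs $\sigma(x),\omega_1(x),\omega_2(x),\dots$ as follows.

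- For $\mathsf X=[0,1]$, these are the successive binary digits of $x$, written as $\pm1$.
- For $\mathsf X=\{-1,1\}$, we fix a set $J\subseteq\mathbb N$. We put $\sigma(x)=x$, and $\omega_j(x)=x$ for $j\in J$ and $\omega_j(x)=1$ otherwise.

With respect to the uniform law on $\mathsf X$, the *parity model* has transition density

$$f_t(x_t\mid x_{1:t-1})=1+\sigma(x_t)\mu_t,\qquad\mu_t=\sum_{k\ge1}4^{-k-1}\chi_k(t),\qquad\chi_k(t)=\prod_{j<t:\ \varepsilon_j>4^{-k}}\omega_j(x_{t-j}).\tag{5}$$

It is time-homogeneous, with all signs before time $1$ equal to $+1$. Note that $|\mu_t|\le1/12$.

**Proposition 1.** *Let $\varepsilon_1\le1$. The model (5) satisfies (A1). On $[0,1]$, and on $\{-1,1\}$ for a suitable $J$ depending only on $\varepsilon$, we have*

$$\beta_{r,t}\le3\exp(-V_{T-t}/10^4)\qquad\text{for all }r\le t\le T.$$

*Proof.* See Appendix A.1. ∎

*Proof (Theorem 1).* Put $m=T-s$ and $\vartheta=(1-1/N)^{1/2}$. Then $\sum_{k\ge0}\vartheta^k\le2N$ and $\vartheta\le e^{-1/(2N)}$. Coordinate $s$ can change only if some $E_{r,t}$ with $r\le s\le t$ occurs. By Lemma 2,

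$$U_s\le N\sum_{r\le s}\vartheta^{s-r}\sum_{t\ge s}\vartheta^{t-s}\sqrt{\beta_{r,t}}.$$

For $t-s\le m/2$ we use Proposition 1 with $V_{T-t}\ge V_m/2$. For $t-s>m/2$ we use $\beta_{r,t}\le1$. This gives

$$U_s\le4N^3\big(\sqrt3\,e^{-cV_m}+e^{-m/(4N)}\big),$$

which implies the first claim. Since $\pi(\sigma(x_1)=1)=13/24$, the second follows from (2). ∎

**Remark.** When $\varepsilon_s\to0$, the binary model forgets its past, so the slow mixing is not caused by a phase transition. To see this, take a monomial in coordinates at times $r+n$ and later, and compute its expectation given $x_{1:r}$. Repeatedly replace the latest variable $x_t$, $t>r$, by its conditional mean $\mu_t$, and expand.

Each substitution has total weight $1/12$. A term with $l$ substitutions can depend on $x_{1:r}$ only if one of them uses a lag of at least $n/l$, and such substitutions have total weight at most $\varepsilon_{\lceil n/l\rceil}/3$. The conditional expectation therefore varies with $x_{1:r}$ by at most $8\sum_ll\,12^{-l}\varepsilon_{\lceil n/l\rceil}$. For $\varepsilon_s=s^{-\alpha}$ this is $O(n^{-\alpha})$.

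## 5 Upper bounds for non-Markovian models

Throughout this section the sampler is bootstrap PGAS, and the profile is arbitrary. We add a bound on the likelihood.

**(A2)** There is a constant $\kappa$ such that $g_t(y\mid u)\le\kappa\,g_t(y\mid v)$ for all $t$, $y$ and $u,v\in\mathsf X^t$.

Under (A2), $1/(\kappa N)\le W_t^i\le\kappa/N$. We write $\mathbb E_y$ for expectation over data drawn from the model. For $u\in\mathsf X^t$, let $p_u$ be the density of the *future* $\zeta=(x_{t+1:T},y_{t+1:T})$ given $x_{1:t}=u$.

**Proposition 2.** *Assume (A1). If $p$ and $p'$ are mixtures of the densities $p_u$, $u\in\mathsf X^t$, then for every $\lambda\ge0$,*

$$\int p\,(p/p')^\lambda\le\exp\big(\lambda(\lambda+1)V_{T-t}/2\big).$$

*The same bound holds for their marginals on $y_{t+1:T}$.*

*Proof.* See Appendix A.2. ∎

### 5.1 Update rates

**Theorem 2.** *Assume (A1) and (A2), and that the dominating measure on $\mathsf X$ has no atoms. If $N\ge\kappa e^{V_{T-s}/2}$, then*

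$$1-\mathbb E_yU_s\le\exp\Big(-\Big(\sqrt{\log(N/\kappa)}-\sqrt{V_{T-s}/2}\Big)^2\Big).$$

*Proof.* Since there are no atoms, $x_s^\star=x'_s$ almost surely forces the output to pass through particle $n_s$. Condition on the pair $(\xi_s,z)$ at stage $s$. By Lemma 1, $n_s$ then has law $\rho_s$. The selection discards $n_s$, so the rest of the run is conditionally independent of it. Hence

$$1-U_s\le\mathbb E\max_i\rho_s(i).$$

Write $p_i$ for $p_u$ with $u=x^i_{1:s}$. When the data come from the model, the joint density of the data and the state is

$$p(y_{1:T})\,\phi_s=\psi_s\widehat Z_s\,W_s^i\,p_i(\zeta),$$

where $\psi_s\widehat Z_s$ and $W_s^i$ do not involve $\zeta$. Given $(y_{1:s},\xi_s)$, the future therefore has density $\bar p=\sum_iW_s^ip_i$, and $\rho_s(i)=W_s^ip_i/\bar p$. With $V=V_{T-s}$, Proposition 2 gives

$$\mathbb E_y\mathbb E\sum_i\rho_s(i)^{1+\lambda}\le(\kappa/N)^\lambda e^{\lambda(\lambda+1)V/2}.$$

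By Jensen's inequality, $1-\mathbb E_yU_s\le(\kappa/N)^{\lambda/(1+\lambda)}e^{\lambda V/2}$. Take $1+\lambda=\sqrt{2\log(N/\kappa)/V}$, or let $\lambda\to\infty$ if $V=0$. ∎

### 5.2 Decorrelation

**Theorem 3.** *Assume (A1) and (A2). Let $N\ge2$ and $C=\kappa^3(1+\varepsilon_1)$.*

*(a) There is a number $R$, depending on the model and the data, such that $\operatorname{Var}_\pi(P^nF)\le R/n$ for all $n\ge1$ and all $F:\mathsf X^T\to[0,1]$. In particular, $\tau\le16R+1$. It satisfies*

$$\mathbb E_yR\le6CT^3e^{4V_T},\qquad\text{and}\qquad R\le3CT^3e^{2S_T}\ \text{ for all data.}$$

*(b) If there are no observations, then for all $F\in L^2(\pi)$,*

$$\operatorname{Var}_\pi(PF)\le\Big(1-\frac{e^{-V_T}}{24(1+\varepsilon_1)T^3}\Big)\operatorname{Var}_\pi(F).$$

We first compare PGAS with single-site moves, and then join pairs of trajectories by such moves. Let $x^{t,a}$ denote $x$ with coordinate $t$ replaced by $a$. Define

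$$c_t(x,a)=\min\big\{\pi(x)f_t(a\mid x_{1:t-1}),\ \pi(x^{t,a})f_t(x_t\mid x_{1:t-1})\big\},$$

$$\mathcal E_t(F)=\iint c_t(x,a)\big(F(x)-F(x^{t,a})\big)^2dx\,da,\qquad\Lambda(F)=\operatorname{Var}_\pi F-\operatorname{Var}_\pi PF.$$

**Lemma 3.** *Under (A2), $\mathcal E_t(F)\le12\kappa T\Lambda(F)$ for all $t$ and all $F\in L^2(\pi)$.*

*Proof.* Draw $X\sim\pi$ and perform $T$ extensions with no selections. Let $\Pi_0$ be conditional expectation given $X$, and let $\Pi_t$ be conditional expectation given $(\xi_t,X_{t+1:T})$.

By Lemma 1, given $(\xi_t,X_{t+1:T})$, the mark has law $\rho_t$. The conditional law of $(\xi_{t+1},X_{t+2:T})$ is thus obtained by a selection followed by an extension. Likewise, the law of $X$ given $\xi_T$ is obtained by a selection. These are the transitions that PGAS makes on the unmarked pairs $(\xi_t,z)$, so

$$PF(X)=\Pi_0\Pi_1\cdots\Pi_T\,F(X).$$

Put $F_{T+1}=F(X)$ and $F_t=\Pi_tF_{t+1}$. By Pythagoras, $\Lambda(F)=\sum_{t=0}^T\|F_{t+1}-F_t\|_2^2$. For $t\ge1$, the variable $F_t$ lies in the range of $\Pi_t$, and therefore

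$$\|F(X)-\Pi_tF(X)\|_2^2\le\|F_{T+1}-F_t\|_2^2\le T\Lambda(F).\tag{6}$$

Write $\rho_i=\rho_t(i)$, $F^i=F(x^i_{1:t},X_{t+1:T})$ and $\bar F=\sum_i\rho_iF^i$. The left-hand side of (6) equals $\mathbb E\sum_i\rho_i(F^i-\bar F)^2$. For all $i,j$,

$$\rho_i(F^i-\bar F)^2+\rho_j(F^j-\bar F)^2\ge\tfrac12\min\{\rho_i,\rho_j\}(F^i-F^j)^2.$$

Let $\mathcal S_i$ be the set of other particles that share the parent of $i$. Summing over $i$ and $j\in\mathcal S_i$, with weights $1/|\mathcal S_i|=1/|\mathcal S_j|$, gives

$$\sum_i\rho_i(F^i-\bar F)^2\ge\frac14\sum_{i:\,\mathcal S_i\ne\emptyset}\frac{\rho_i}{|\mathcal S_i|}\sum_{j\in\mathcal S_i}\min\Big\{1,\frac{\rho_j}{\rho_i}\Big\}(F^i-F^j)^2.\tag{7}$$

When we take expectations, the weights $\rho_i$ allow us to set $i=n_t$. Given $X$ and the earlier generations, this particle has a sibling with probability at least

$$1-\Big(1-\frac1{\kappa N}\Big)^{N-1}\ge1-e^{-1/(2\kappa)}\ge\frac1{3\kappa}.$$

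Given also the parent indices at time $t$, each sibling has a value $a\sim f_t(\cdot\mid X_{1:t-1})$, and

$$\frac{\rho_j}{\rho_i}=\frac{\pi(X^{t,a})f_t(X_t\mid X_{1:t-1})}{\pi(X)f_t(a\mid X_{1:t-1})}.$$

The expectation of (7) is therefore at least $\mathcal E_t(F)/(12\kappa)$. Combine this with (6). ∎

Now let $X,\tilde X\sim\pi$ be independent, and put $X^{(t)}=(X_{1:t},\tilde X_{t+1:T})$. Then $X^{(t-1)}$ is $X^{(t)}$ with coordinate $t$ replaced by $\tilde X_t$. Let $e_t$ be the density of $(X^{(t)},\tilde X_t)$, and let $\eta_t=(e_t/c_t)(X^{(t)},\tilde X_t)$.

**Lemma 4.** *Assume (A1) and (A2), and let $C'=\kappa^2(1+\varepsilon_1)$. Then $\mathbb E_y\mathbb E\,\eta_t\le2C'e^{4V_T}$, and $\eta_t\le C'e^{2S_T}$ for all data. If there are no observations, then $\mathbb E[\eta_t\mid X]\le2(1+\varepsilon_1)e^{V_T}$.*

*Proof.* Write $u=X_{1:t}$, $a=\tilde X_t$ and $u'=(X_{1:t-1},a)$. Write also $y_+=y_{t+1:T}$ and $\zeta=(\tilde X_{t+1:T},y_+)$. Let $\nu=p(x_{1:t}\mid y_{1:t})$, and let $\nu_t$ be its marginal at time $t$. Define

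$$\bar p=\int p_v\,\nu(dv),\qquad\hat p_a=\int p_v\,\nu(dv\mid v_t=a),\qquad D=\frac{p_u(y_+)}{\bar p(y_+)},\qquad A=\frac{\hat p_a(\zeta)}{\min\{p_u(\zeta),p_{u'}(\zeta)\}}.$$

Bayes' rule gives

$$\bar p(y_+)\,e_t=D\,\nu(u)\,\nu_t(a)\,\hat p_a(\zeta).\tag{8}$$

By (A2), $\nu(u')f_t(u_t\mid u_{1:t-1})\ge\kappa^{-1}\nu(u)f_t(a\mid u_{1:t-1})$. Hence

$$\bar p(y_+)\,c_t\ge\kappa^{-1}\nu(u)\,f_t(a\mid u_{1:t-1})\min\{p_u(\zeta),p_{u'}(\zeta)\}.$$

Next, (A2) and the case $s=1$ of (A1), integrated over $y$, give

$$\nu_t(a)\le\kappa\sup_vf_t(a\mid v)\le\kappa(1+\varepsilon_1)f_t(a\mid u_{1:t-1}).$$

It follows that $\eta_t\le C'AD$. By (A1), both $A$ and $D$ are at most $e^{S_T}$, which proves the bound for all data.

Suppose the data come from the model, and condition on $y_{1:t}$. By (8), the law of $(u,a,\zeta)$ has density $D$ with respect to $\mathbb Q=\nu(du)\,\nu_t(da)\,\hat p_a(d\zeta)$. Under $\mathbb Q$, the variable $y_+$ has density $\bar p$ and is independent of $u$. Proposition 2, with $\lambda=3$ and $\lambda=2$ respectively, gives

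$$\mathbb E_{\mathbb Q}A^3\le2e^{6V_T},\qquad\mathbb E_{\mathbb Q}D^3\le e^{3V_T}.$$

By Hölder's inequality, the mean of $AD$ is $\mathbb E_{\mathbb Q}[AD^2]\le2^{1/3}e^{4V_T}$.

Without observations we may take $\kappa=1$, and $D=1$. Given $X$ and $a$, the future $\zeta$ has density $\hat p_a$. Proposition 2 with $\lambda=1$ then gives $\mathbb E[A\mid X]\le2e^{V_T}$. ∎

*Proof (Theorem 3).* Let $\delta_t=F(X^{(t)})-F(X^{(t-1)})$. Then $\sum_t\delta_t=F(X)-F(\tilde X)$ and $\mathbb E[\delta_t^2/\eta_t]=\mathcal E_t(F)$. For $F$ with values in $[0,1]$, Cauchy–Schwarz and Lemma 3 give

$$2\operatorname{Var}_\pi F\le\mathbb E|F(X)-F(\tilde X)|\le\Big(\sum_t\mathbb E\eta_t\Big)^{1/2}\big(12\kappa T^2\Lambda(F)\big)^{1/2}.$$

Thus $(\operatorname{Var}_\pi F)^2\le R\Lambda(F)$, where $R=3\kappa T^2\sum_t\mathbb E\eta_t$. Apply this to $P^nF$ and write $v_n=\operatorname{Var}_\pi(P^nF)$. We obtain $v_n-v_{n+1}\ge v_n^2/R$, so $1/v_{n+1}\ge1/v_n+1/R$, and hence $v_n\le R/n$. The bounds on $R$ follow from Lemma 4.

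For (b), apply Cauchy–Schwarz conditionally on $X$:

$$\big(F(X)-\pi(F)\big)^2\le\mathbb E\Big[\sum_t\eta_t\,\Big|\,X\Big]\;\mathbb E\Big[\sum_t\delta_t^2/\eta_t\,\Big|\,X\Big].$$

Taking expectations and using Lemmas 3 and 4 gives $\operatorname{Var}_\pi F\le24(1+\varepsilon_1)T^3e^{V_T}\Lambda(F)$. ∎

## 6 Sharp thresholds

### 6.1 Square summability

**Corollary 1.** *Fix a profile $\varepsilon$ and $\kappa\ge1$. For bootstrap PGAS, let $U_*(N)$ be the infimum of $\mathbb E_yU_s$ over all $s\le T<\infty$ and all models on $[0,1]$ satisfying (A1) and (A2).*

- *If $\sum_s\varepsilon_s^2<\infty$, then $U_*(N)\ge1-N^{-1+o(1)}$ as $N\to\infty$.*
- *If $\sum_s\varepsilon_s^2=\infty$, then $U_*(N)=0$ for every $N\ge2$.*

*Proof.* The first claim is Theorem 2. For the second, let $T\to\infty$ in Theorem 1. ∎

### 6.2 Dependence on the number of particles

The proof of [2, Theorem 3] shows that if all weights are at most $\bar w$, then

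$$P(x,\cdot)\ge\Big(\frac{N-1}{N\bar w}\Big)^T\Big(\int\gamma_T\Big)\,\pi(\cdot).$$

For the bootstrap sampler with no observations, this gives

$$t_{\rm mix}\le3(1-1/N)^{-T}.\tag{9}$$

**Corollary 2.** *Run bootstrap PGAS with $N\ge2$ on the binary model of Theorem 1.*

*(a) If $\min\{V_T,T/N\}$ exceeds a sufficiently large absolute multiple of $\log T$, with $T\ge2$, then $\log\tau$ and $\log t_{\rm mix}$ both lie within absolute constant factors of $\min\{V_T,T/N\}$.*

*(b) If $T\to\infty$ with $T/V_T\ll N\ll T/\log T$, then $\log\tau$ and $\log t_{\rm mix}$ both equal $(1+o(1))\,T/N$.*

*Proof.* Every trajectory has probability at least $(11/24)^T\ge e^{-T}$. Theorem 3(b) therefore gives $t_{\rm mix}\le150T^4e^{V_T}$. Together with (9) and Theorem 1, this proves (a).

For (b), all masses equal $1/N$. Fix $\delta\in(0,1)$, apply the last claim of Lemma 2, and split the sum over $t$ at $(1-\delta)T$. Proposition 1 gives

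$$U_1\le N^2\big(3e^{-\delta V_T/10^4}+e^{-(1-\delta)T/N}\big).$$

By (2), $\log\tau\ge(1-\delta-o(1))T/N$. Since $N\to\infty$, (9) gives the matching upper bound. ∎

Thus the bound (9), which makes no use of ancestor sampling, has the correct exponent in this regime.

### 6.3 Arbitrary data

Theorem 3 involves $V_T$ for data drawn from the model, but $S_T$ for arbitrary data. This difference cannot be removed.

**Proposition 3.** *Let $\varepsilon_1\le1$ and $T\ge4$. There is a binary model, depending on $T$ and satisfying (A1) and (A2) with $\kappa=2$, and a data set, for which every admissible sampler with $N\ge2$ has*

$$\tau\ge\frac1{20N^2}\exp\Big(\frac1{12}\min\Big\{T\varepsilon_T,\frac TN\Big\}\Big).$$

*Proof.* See Appendix A.3. ∎

Theorems 1 and 3 and Proposition 3 give the following.

**Corollary 3.** *Let $\varepsilon_s=s^{-\alpha}$ with $\alpha\ge0$, and fix $N\ge2$ and $\kappa\ge2$. Over models satisfying (A1) and (A2), the worst-case decorrelation time of bootstrap PGAS is as follows.*

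| Memory | Mean over data from the model | Worst data |
|---|---|---|
| $\alpha\ge1$ | $T^{O(1)}$ | $T^{O(1)}$ |
| $1/2\le\alpha<1$ | $T^{O(1)}$ | $\exp\Theta(T^{1-\alpha})$ |
| $0\le\alpha<1/2$ | $\exp\Theta(T^{1-2\alpha})$ | $\exp\Theta(T^{1-\alpha})$ |

*The lower bounds hold for every admissible sampler.*

## 7 Discussion

Ancestor sampling tolerates much more than exponentially decaying memory, but decay alone is not enough. When the data come from the model, the future carries $O(V_T)$ nats of information about the past. The parity models use this information to check that the past has not changed. Late selections escape the check, but by then path degeneracy has removed the alternatives. Lemma 2 shows that better proposals cannot resolve this conflict.

The lower bounds concern multinomial resampling at every step, and selections that keep the tail fixed and preserve $\rho_t$. They do not cover particle rejuvenation [8], blocking, reference-dependent proposals, or the approximate kernel obtained by truncating the ancestor weights. We have not optimized the constants or the factor $T^3$. In particular, we leave open whether square-summable memory gives a decorrelation time bounded uniformly in $T$.

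## Appendix A. Proofs

### A.1 Proof of Proposition 1

**Memory.** Suppose that two pasts agree at lags $1,\dots,s-1$. They can give different values of $\chi_k$ only if $4^{-k}<\varepsilon_s$. Their values of $\mu$ therefore differ by at most

$$2\sum_{k:\,4^{-k}<\varepsilon_s}4^{-k-1}\le\tfrac23\varepsilon_s.$$

Since $f_t\ge11/12$, (A1) follows.

**Affinity.** If $\varepsilon_j>0$, let $k(j)$ be the least $k\ge1$ with $4^{-k}<\varepsilon_j$. Then $4^{-k(j)}\ge\varepsilon_j/4$. Below, terms with a zero coefficient $\varepsilon_j$ are omitted.

Suppose two pasts give different values of $\chi_{k(j)}$, and let $k\le k(j)$ be the first index at which their parities differ. Then

$$|\mu-\tilde\mu|\ge2\cdot4^{-k-1}\big(1-\tfrac13\big)\ge\varepsilon_j/12.$$

The affinity $\int\sqrt{f\tilde f}$ of two laws is at most $(1-\mathrm{TV}^2)^{1/2}$, and here $\mathrm{TV}=|\mu-\tilde\mu|/2$. The two transition laws therefore have affinity at most $\exp(-\varepsilon_j^2/1152)$.

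Now give two prefixes $u,v\in\mathsf X^t$ a common continuation. Whether they produce different values of $\chi_k(t+j)$ does not depend on that continuation. Fix $d\ge0$, and let $L_j\in\{0,1\}$ indicate that they produce different values of $\chi_{k(j+d)}(t+j)$. Integrating out the continuation from its last coordinate to its first gives

$$B_t(u,v)\le\exp\Big(-\frac1{1152}\sum_{j=1}^{T-t}\varepsilon_{j+d}^2L_j\Big).\tag{10}$$

**The continuous model.** Take $d=0$. The parity $\chi_{k(j)}(t+j)$ contains the digit $\omega_j(X_t)$ and no other digit of $X_t$. Given $X_{1:t-1}$ and $\tilde X$, these digits are independent fair signs, so the $L_j$ are independent fair bits. Since $(1+e^{-a})/2\le e^{-a/3}$ for $a\in[0,1]$, (10) gives $\beta_{r,t}\le\exp(-V_{T-t}/3456)$.

**Choice of $J$.** In the binary model, put $\Delta_i=\mathbf 1\{u_{t-i}\ne v_{t-i}\}$ for $0\le i<t$, and $\Delta_i=0$ for $i\ge t$. Then

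$$L_j(\Delta)=\sum_{i\ge0}\Delta_i\,\mathbf 1\big\{i+j\in J,\ \varepsilon_{i+j}>4^{-k(j+d)}\big\}\pmod2.$$

This is linear over $\mathbb F_2$ and does not depend on $t$. For $d\ge1$, let $m_d$ be the least $m$ with $V_m\ge17d$, when it exists, and put

$$|\Delta|_d=\sum_{j\le m_d}\varepsilon_{j+d}^2L_j(\Delta).$$

This quantity satisfies the triangle inequality. We claim that $J$ can be chosen so that, for all such $d$,

$$|\Delta|_d>4d\quad\text{for every nonzero }\Delta\text{ supported in }\{0,\dots,d-1\}.\tag{11}$$

Choose $J$ by independent fair coin flips, and fix such a $\Delta$. The condition $\varepsilon_{i+j}>4^{-k(j+d)}$ holds automatically for $i<d$. If $i_0$ is the largest index in the support of $\Delta$, then $L_j$ contains the coin at $i_0+j$, which appears in no earlier $L_{j'}$. The $L_j$ are thus independent fair bits.

Their total weight is $\Sigma=V_{m_d+d}-V_d\ge16d$, and each weight is at most one. By Hoeffding's inequality,

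$$\mathbb P(|\Delta|_d\le\Sigma/4)\le e^{-\Sigma/8}\le e^{-2d}.$$

Since $\sum_{d\ge1}2^de^{-2d}<1$, some $J$ satisfies (11).

**The binary model.** Let $d=\lfloor V_{T-t}/17\rfloor$. The proposition is trivial if $d=0$. Otherwise $m_d\le T-t$, and (10) gives $B_t\le\exp(-|\Delta|_d/1152)$. Let $\Delta$ be the difference pattern of $X_{1:t}$ and $\tilde X_{1:t}$, on the event $X_r\ne\tilde X_r$.

If $t-r<d$, then $\Delta$ is nonzero and supported in $\{0,\dots,d-1\}$. By (11), $B_t\le e^{-4d/1152}$.

If $t-r\ge d$, condition on $\tilde X$ and $X_{1:t-d}$. By (11) and the triangle inequality, at most one value of $X_{t-d+1:t}$ gives $|\Delta|_d\le2d$. That value has conditional probability at most $(13/24)^d$.

In both cases,

$$\beta_{r,t}\le(13/24)^d+e^{-d/576}\le2e^{-d/576}\le3e^{-V_{T-t}/10^4}.\qquad∎$$

### A.2 Proof of Proposition 2

First take $p=p_u$ and $p'=p_v$. Fix the future up to time $t+s-1$, and let $h$ and $h'$ be the two conditional densities of $(x_{t+s},y_{t+s})$. By (A1), $|\log(h/h')|\le\varepsilon_s$.

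The function $K(\lambda)=\log\int h\,(h/h')^\lambda$ vanishes at $\lambda=-1$ and $\lambda=0$. Its second derivative is a variance of $\log(h/h')$, so it is at most $\varepsilon_s^2$. Hence $K(\lambda)-\varepsilon_s^2\lambda(\lambda+1)/2$ is concave and vanishes at $-1$ and $0$. It is therefore nonpositive for $\lambda\ge0$.

Integrating out the future from its last coordinate to its first proves the bound for $p_u$ and $p_v$. The function $(a,b)\mapsto a^{1+\lambda}b^{-\lambda}$ is jointly convex and homogeneous of degree one. Jensen's inequality therefore extends the bound to mixtures and to marginals. ∎

### A.3 Proof of Proposition 3

Let the $x_t$ be independent fair signs, and let $m=\lfloor T/2\rfloor$. The observations are signs, with

$$g_t(y\mid x_{1:t})=\tfrac12\quad(t\le m),\qquad g_t(y\mid x_{1:t})=\tfrac12\big(1+y\,x_1x_m\,\varepsilon_T/3\big)\quad(m<t\le T).$$

All likelihood ratios are at most $(3+\varepsilon_T)/(3-\varepsilon_T)\le1+\varepsilon_T$. This gives (A1), and (A2) with $\kappa=2$.

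Take $y_t=1$ for all $t$. Under $\pi$, the sign $x_1$ is fair, and the event $x_1x_m=-1$ has probability $p_-\le e^{-T\varepsilon_T/3}$. For $t<m$, two prefixes with different first coordinates have $B_t=2\sqrt{p_-(1-p_-)}$. Hence $\beta_{1,t}\le e^{-T\varepsilon_T/6}$. For $t\ge m$ we use $\beta_{1,t}\le1$. Lemma 2 gives

$$U_1\le2N^2\big(e^{-T\varepsilon_T/12}+e^{-m/(2N)}\big).$$

Since $m\ge T/3$, the claim follows from (2). ∎
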